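# PERSISTENCE OF CALM ISOLATED KUHN-TUCKER POINTS: A CRITERION EXACT UP TO REFORMULATION, AND UNDECIDABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a composite optimization model with $\mathcal C^2$ data and polyhedral sets, the derivatives of generalized Kuhn-Tucker points are known to solve an auxiliary linear-quadratic problem. We ask whether perturbed Kuhn-Tucker points exist at all. The given point need not be a local minimum, but we assume that the unperturbed auxiliary problem has no Kuhn-Tucker point except zero. It is shown that the point survives every smooth perturbation if the cone on which the auxiliary objective is negative is not contractible. Conversely, if this cone is contractible, the point can be destroyed after the problem is rewritten with extra variables and mutually cancelling terms. Every nonempty finite simplicial complex is realized up to homotopy by such a cone, for a quadratic form on an orthant, and for these problems the criterion is exact without rewriting. Persistence is therefore algorithmically undecidable.

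**Keywords:** Sensitivity analysis, proto-derivatives, robust isolated calmness, extended linear-quadratic programming, undecidability.

## 1. Introduction

The optimization model of Rockafellar [1] is

$$(\mathcal P)\qquad \text{minimize } f(x)+h(F(x)) \text{ over } x\in X,\quad\text{where } h(u)=\sup_{y\in Y}\{y\cdot u-g(y)\}.$$

Here $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are nonempty convex polyhedra, $f$, $F$ and $g$ are of class $\mathcal C^2$, and $g$ is convex. The model covers nonlinear programming, max functions and the usual penalties. Its Lagrangian is $L(x,y)=f(x)+y\cdot F(x)-g(y)$. A pair $z=(x,y)\in X\times Y$ is a (generalized) *Kuhn-Tucker point* if

$$-\nabla_xL(x,y)\in N_X(x)\quad\text{and}\quad \nabla_yL(x,y)\in N_Y(y),\tag{1.1}$$

where $N$ denotes normal cones.

A *parameterization* consists of $\mathcal C^2$ mappings $f(w,x)$ and $F(w,x)$, with $w$ of any finite dimension, which reduce to $f$ and $F$ at $w=0$. We write $S(u,v,w)$ for the set of Kuhn-Tucker points when the objective is $f(w,x)-v\cdot x+h(F(w,x)-u)$.

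Fix a Kuhn-Tucker point $\bar z=(\bar x,\bar y)$ of $(\mathcal P)$. With $T$ denoting tangent cones, set

$$A=\nabla^2_{xx}L(\bar z),\qquad R=\nabla F(\bar x),\qquad Q=\nabla^2g(\bar y),$$
$$X_*=T_X(\bar x)\cap\nabla_xL(\bar z)^\perp,\qquad Y_*=T_Y(\bar y)\cap\nabla_yL(\bar z)^\perp,\qquad \rho(u)=\sup_{y\in Y_*}\{y\cdot u-\tfrac12y\cdot Qy\}.$$

By [1, Theorem 3], the graphs of the difference quotients $[S(tu',tv',tw')-\bar z]/t$ converge as $t\downarrow0$ to the graph of a mapping $S'$. Moreover $S'(u',v',0)$ is the set of Kuhn-Tucker points of the *auxiliary problem*

$$(\mathcal P_*(u',v'))\qquad\text{minimize } \tfrac12x\cdot Ax-v'\cdot x+\rho(Rx-u')\text{ over }x\in X_*.$$

Our standing assumption is that

$$(0,0)\text{ is the only Kuhn-Tucker point of }(\mathcal P_*(0,0)).\tag{1.2}$$

This is the usual test for isolated calmness. It says that perturbed Kuhn-Tucker points near $\bar z$, if there are any, move at most at a linear rate. Neither (1.2) nor the formula for $S'$ says that there are any.

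**Definition 1.** *The point $\bar z$ is persistent if, for every parameterization, $\operatorname{dist}(\bar z,S(u,v,w))\to0$ as $(u,v,w)\to0$.*

We shall study persistence through the objective function of the auxiliary problem.

**Definition 2.** *The descent cone at $\bar z$ is*

$$D=\{x\mid k_*(x)<0\},\quad\text{where } k_*(x)=\tfrac12x\cdot Ax+\rho(Rx)+\delta_{X_*}(x)$$

*and $\delta_{X_*}$ is the indicator of $X_*$.*

The property that matters is whether $D$ is contractible, meaning that it can be continuously deformed within itself to a point. Note that $0\notin D$ and that the empty set is not contractible.

**Example 1.** Under the second-order sufficient condition for a local minimum, $D$ is empty.

**Example 2.** At an unconstrained critical point whose Hessian is nonsingular with $j\ge1$ negative eigenvalues, $D$ has the homotopy type of the sphere $S^{j-1}$, which is not contractible.

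**Example 3.** For the minimization of $-\frac12x^2$ over $x\ge0$, condition (1.2) holds at $0$ and $D=(0,\infty)$ is contractible. No Kuhn-Tucker point exists when $v>0$.

**Example 4.** Suppose $A$ has exactly one negative eigenvalue. Then $k_*(x)=c(x)-\frac12(a\cdot x)^2$ for a vector $a$ and a nonnegative convex function $c$, positively homogeneous of degree 2. Thus $D$ is the union of the two convex cones $\{x\mid\sqrt{2c(x)}<\pm a\cdot x\}$, which lie in opposite open half-spaces. It is contractible when exactly one of them is nonempty. This can be tested by solving two convex problems.

Under (1.2), we prove in Section 2 that $\bar z$ is persistent when $D$ is not contractible. In Section 3 we show that this condition is also necessary, if persistence is required in each of a simple family of equivalent formulations of $(\mathcal P)$. In Section 4 we construct quadratic programs for which the condition is necessary in the given formulation, and we deduce that no algorithm decides persistence. Earlier work is compared with these results at the end.

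## 2. Persistence and the descent cone.

We use three facts about polyhedral problems.

First, $\rho$ is nonnegative, convex and piecewise linear-quadratic, and its effective domain $U$ is a polyhedral cone [2, 11.18]. In particular, $\rho$ is Lipschitz on bounded subsets of $U$.

Second, a minimizer in a convex problem of the form $(\mathcal P_*(u',v'))$ always has a multiplier [2, 10.22]. Conversely, a Kuhn-Tucker point of such a problem gives a minimizer.

Third, there is the reduction lemma [3]. If $Z$ is polyhedral, $\bar s\in N_Z(\bar z)$ and $C=T_Z(\bar z)\cap\bar s^\perp$, then for all small $(z,s)$

$$\bar s+s\in N_Z(\bar z+z)\iff s\in N_C(z).\tag{2.1}$$

The following consequence of (1.2) is known; cf. King and Rockafellar [4] and Levy [5].

**Proposition 1.** *Assume (1.2). For each parameterization there are $\kappa>0$ and a neighborhood $V$ of $\bar z$ such that $|z-\bar z|\le\kappa|(u,v,w)|$ whenever $z\in S(u,v,w)\cap V$ and $(u,v,w)$ is small. If $(\mathcal P_*(u',v'))$ has no Kuhn-Tucker point, then $S(tu',tv',0)\cap V=\emptyset$ for all small $t>0$.*

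**Proof.** If the estimate failed, there would be a sequence of points $z\in S(u,v,w)$ with $z\to\bar z$ and $|(u,v,w)|/|z-\bar z|\to0$. Any cluster point of $(z-\bar z)/|z-\bar z|$ would lie in $S'(0,0,0)$, contrary to (1.2). If $z_t\in S(tu',tv',0)\cap V$ along a sequence $t\downarrow0$, the quotients $(z_t-\bar z)/t$ are bounded, and their cluster points lie in $S'(u',v',0)$. □

**Theorem 1.** *If (1.2) holds and $D$ is not contractible, then $\bar z$ is persistent. In fact $\operatorname{dist}(\bar z,S(u,v,w))=O(|(u,v,w)|)$ for every parameterization.*

**Proof.** Let $L_*(x,y)=\frac12x\cdot Ax+y\cdot Rx-\frac12y\cdot Qy$, and let

$$X_2=\{x\in X_*\mid |x|\le2\},\qquad Y_\Lambda=\{y\in Y_*\mid |y|\le\Lambda\},\qquad k^\Lambda(x)=\max_{y\in Y_\Lambda}L_*(x,y).$$

*Step 1: choice of $\Lambda$.* Consider pairs $(x,y)\in X_2\times Y_\Lambda$ such that $y$ maximizes $L_*(x,\cdot)$ over $Y_\Lambda$ and $-\nabla_xL_*(x,y)\in N_{X_*}(x)$. We claim that for large $\Lambda$ the only such pair is $(0,0)$.

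If $|y|<\Lambda$, this follows from (1.2). Suppose there were such pairs with $|y|=\Lambda\to\infty$, and let $y_0$ be a cluster point of $y/\Lambda$. The inequality $y\cdot Rx\ge\frac12y\cdot Qy$ gives $Qy_0=0$. The inclusion $-Ax-R^{T}y\in N_{X_*}(x)\subset N_{X_*}(0)$ gives $-R^Ty_0\in N_{X_*}(0)$. Then $(0,y_0)$ violates (1.2). This proves the claim.

Let $\Pi$ be the projection onto the polyhedral cone $\operatorname{dom}k_*=\{x\in X_*\mid Rx\in U\}$. For large $\Lambda$ we also have

$$k_*(\Pi x)\le k^\Lambda(x)\le k_*(x)\quad\text{for all }x\in X_2.\tag{2.2}$$

The second inequality is obvious. For the first, conjugate duality gives

$$k^\Lambda(x)=\tfrac12x\cdot Ax+\inf_{u\in U}\{\rho(u)+\Lambda|Rx-u|\}.$$

It is therefore enough to find $\Lambda_0$ such that

$$k_*(\Pi x)\le\tfrac12x\cdot Ax+\rho(u)+\Lambda_0|Rx-u|\quad\text{for all } x\in X_2,\ u\in U.$$

When $|Rx-u|\le1$, this follows from Hoffman's error bound $|x-\Pi x|\le\text{const}\cdot\operatorname{dist}(Rx,U)$ and the Lipschitz property of $\rho$. When $|Rx-u|>1$, it follows from $\rho\ge0$ and the boundedness of $k_*(\Pi x)-\frac12x\cdot Ax$ on $X_2$. Fix $\Lambda$ with both properties.

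*Step 2: choice of constants.* Call a function $\tilde L$ *$\varepsilon$-close* if it is $\mathcal C^1$, concave in $y$, and satisfies $|\tilde L-L_*|+|\nabla\tilde L-\nabla L_*|<\varepsilon$ on $X_2\times Y_\Lambda$. By Step 1, compactness and the closedness of the graph of $N_{X_*}$, there is $c>0$ with the following property. If $\tilde L$ is $c$-close, $x\in X_2$, and $y$ maximizes $\tilde L(x,\cdot)$ over $Y_\Lambda$, then

$$\operatorname{dist}(-\nabla_x\tilde L(x,y),N_{X_*}(x))\le c\ \Longrightarrow\ |x|<1\text{ and }|y|<\Lambda.\tag{2.3}$$

The set $D$ is semialgebraic, so it has the homotopy type of a CW complex. If $D\ne\emptyset$, Whitehead's theorem provides a continuous map $\gamma:S^j\to D$, for some $j\ge0$, that has no extension to a map of the ball $B^{j+1}$ into $D$. By scaling we may suppose $|\gamma|\le1$. Choose $\eta>0$ with $3\eta<c$ and $k_*\circ\gamma\le-3\eta$.

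Extend $\gamma$ to $B^{j+1}$ by $\gamma(\tau s)=\tau\gamma(s)$, so that $k_*\circ\gamma\le0$ on the ball. If $D=\emptyset$, use the same notation with $j=-1$. The sphere is then empty, the ball is a point, and $\gamma=0$.

*Step 3: every $\eta$-close $\tilde L$ has a Kuhn-Tucker point relative to $X_*\times Y_*$ that lies in $X_2\times Y_\Lambda$.* We may suppose $\tilde L$ strictly concave in $y$, since we can subtract $\delta|y|^2$ and afterward let $\delta\downarrow0$. Then $J(x)=\max_{y\in Y_\Lambda}\tilde L(x,y)$ is $\mathcal C^1$, its gradient is $\nabla_x\tilde L$ at the maximizer, and $|J-k^\Lambda|\le\eta$ on $X_2$. Consider the lower semicontinuous function

$$\sigma(x)=\operatorname{dist}(-\nabla J(x),N_{X_*}(x))=\max\{-\nabla J(x)\cdot\xi\mid\xi\in T_{X_*}(x),\ |\xi|\le1\}.$$

By (2.3), $\sigma(x)>c$ when $1\le|x|\le2$, and any zero of $\sigma$ in $X_2$ yields the desired point.

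Suppose there is no zero. Then $\sigma>c'$ on $X_2$ for some $c'\in(0,c]$. Because $X_*$ is polyhedral, a tangent vector at one point is tangent at all nearby points of $X_*$. A partition of unity therefore gives a smooth vector field $\xi$ with $\xi(x)\in T_{X_*}(x)$ and $|\xi(x)|\le1$ on $X_2$, such that $\nabla J\cdot\xi<-c'$ on $X_2$ and $\nabla J\cdot\xi<-c$ where $|x|\ge1$. Its trajectories remain in $X_*$.

Start from a point of $\gamma(B^{j+1})$, where $|x|\le1$ and $J\le\eta$, and follow $\xi$ until $J\le-2\eta$. The trajectory cannot reach $|x|=2$ first, because $J$ would drop by more than $c>3\eta$ on the way. The stopping time is thus finite. It is continuous, and it is zero on $\gamma(S^j)$.

We obtain a continuous map $\tilde\gamma:B^{j+1}\to X_2$ that agrees with $\gamma$ on $S^j$ and satisfies $J\circ\tilde\gamma\le-2\eta$. By (2.2), $k_*(\Pi\tilde\gamma)\le-\eta$. Hence $\Pi\tilde\gamma$ maps the ball into $D$ and agrees with $\gamma$ on the sphere. This is a contradiction.

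*Step 4: rescaling.* Let $L_\omega$ be the Lagrangian for the parameter $\omega=(u,v,w)\ne0$. For $t=\kappa|\omega|$ put

$$\tilde L(z)=t^{-2}\,[L_\omega(\bar z+tz)-L_\omega(\bar z)-t\nabla L(\bar z)\cdot z].$$

This function is concave in $y$ and vanishes at $0$. On $X_2\times Y_\Lambda$ we have $|\nabla\tilde L-\nabla L_*|\le c_1/\kappa+o(1)$ as $\omega\to0$, with $c_1$ independent of $\kappa$. For a large fixed $\kappa$ and all small $\omega$, therefore, $\tilde L$ is $\eta$-close. Let $z$ be the point furnished by Step 3. Applying (2.1) to $X\times Y$, with $C=X_*\times Y_*$, we get $\bar z+tz\in S(\omega)$. □

## 3. Reformulation and the converse.

The same problem can be put in the form $(\mathcal P)$ in many ways, and different formulations admit different perturbations. A very simple kind of rewriting will suffice here. Let

$$\theta(s)=\tfrac12|s_+|^2=\sup_{y\ge0}\{y\cdot s-\tfrac12|y|^2\}$$

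be the quadratic penalty function. It satisfies $\theta(s)+\theta(-s)=\frac12|s|^2$.

**Definition 3.** *A padding of $(\mathcal P)$ is the problem of minimizing*

$$f(x)+h(F(x))+\tfrac12|p-B(x-\bar x)|^2+\big[\theta(Mp)+\theta(-Mp)-\tfrac12|Mp|^2\big]$$

*over $(x,p)\in X\times\mathbb R^l$, for matrices $B\in\mathbb R^{l\times n}$ and $M\in\mathbb R^{j\times l}$. It is regarded as a problem of type $(\mathcal P)$ with inner mapping $(F(x),Mp,-Mp)$ and multipliers $(y,y^+,y^-)\in Y\times\mathbb R^{j}_+\times\mathbb R^j_+$.*

The case $l=j=0$ is $(\mathcal P)$ itself. The bracket vanishes identically, and minimization in $p$ restores the original objective. The Kuhn-Tucker points of a padding are those of $(\mathcal P)$, completed by $p=B(x-\bar x)$ and $y^\pm=(\pm Mp)_+$. We denote by $\hat z$ the one corresponding to $\bar z$.

The auxiliary problem at $\hat z$ is the padding of the auxiliary problem by the same matrices. Hence (1.2) is inherited. The descent cone becomes

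$$\hat D=\{(x,p)\mid k_*(x)+\tfrac12|p-Bx|^2<0\}.\tag{3.1}$$

Moving $p$ linearly to $Bx$ shows that $\hat D$ is homotopy equivalent to $D$.

We need two results from differential topology; see Milnor [6, §9].

(T1) A compact contractible smooth manifold of dimension at least 6 with simply connected boundary is diffeomorphic to a disc (Smale).

(T2) Any two orientation-preserving smooth embeddings of the $d$-disc in $S^d$ are ambient isotopic (Palais, Cerf).

**Proposition 2.** *Let $d\ge6$, and let $\varphi:\mathbb R^d\to\mathbb R$ be $\mathcal C^1$ and positively homogeneous of even degree $\nu\ge2$. Suppose $\varphi$ has no critical point except $0$ and $\{\varphi<0\}$ is contractible. Then, outside any prescribed neighborhood of the origin in $\mathbb R^{d+1}$, the function $\Phi(p,\zeta)=\varphi(p)+\zeta^\nu$ agrees with a $\mathcal C^1$ function on $\mathbb R^{d+1}$ that has no critical point.*

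**Proof.** Call a $\mathcal C^1$ function on a sphere *regular* if it vanishes at none of its critical points. By Euler's identity, a function homogeneous of positive degree has no critical point off the origin exactly when its restriction to the unit sphere is regular. We first join $\Phi|_{S^d}$ to the coordinate function $\zeta$ by a path of regular functions.

Let $\varphi_1$ be homogeneous of degree $\nu$, smooth off the origin, and close to $\varphi$ in $\mathcal C^1(S^{d-1})$. Put $\Phi_1=\varphi_1+\zeta^\nu$. The segment from $\Phi$ to $\Phi_1$ consists of regular functions. Also $\{\varphi_1<0\}$ is contractible. Indeed, a smooth vector field on $S^{d-1}$ along which both $\varphi$ and $\varphi_1$ decrease on $\{|\varphi|\le\eta\}$, for a small $\eta>0$, retracts both negative sets onto $\{\varphi\le-\eta\}$.

Thus $W_0=S^{d-1}\cap\{\varphi_1\le0\}$ is a compact contractible manifold. Its boundary is connected, by Lefschetz duality. The set $W=S^d\cap\{\Phi_1\le0\}$ is a smooth compact $d$-manifold, homeomorphic to

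$$\{(s,\zeta)\mid s\in W_0,\ \zeta^\nu\le-\varphi_1(s)\}.$$

Hence $W$ is contractible. Its boundary is the double of $W_0$, which is simply connected by van Kampen's theorem.

By (T1) and (T2) there is an isotopy $\Theta_\tau$ of $S^d$ with $\Theta_0=\mathrm{id}$ and $\Theta_1(W)=\{\zeta\le0\}$. The functions $\zeta\circ\Theta_\tau$ are regular. The regular functions $\zeta\circ\Theta_1$ and $\Phi_1$ have the same sign everywhere, so on their common zero set their differentials are positively proportional. The segment between them is therefore regular too.

Joining these paths, we get a $\mathcal C^1$ function $H(\tau,s)$ on $\mathbb R\times S^d$, regular for each $\tau$, equal to $\zeta$ for $\tau\le0$ and to $\Phi$ for $\tau\ge1$. There is $c>0$ with $|H|\ge c$ wherever $\nabla_sH=0$. Take $\varepsilon>0$ with $\varepsilon\max|\partial_\tau H|<c$. Take also a positive $\mathcal C^1$ function $a$ on $(0,\infty)$ with $ra'(r)\ge a(r)$, equal to $r$ for $r\le1$ and to a multiple of $r^\nu$ for large $r$. In polar coordinates define

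$$\psi(rs)=a(r)H(\varepsilon\log r,s).$$

Near the origin $\psi=\zeta$. Wherever the spherical derivative of $\psi$ vanishes, the radial derivative does not, since

$$|r\,\partial_r\psi|\ge a(r)\,(c-\varepsilon\max|\partial_\tau H|)>0.$$

So $\psi$ has no critical point. For large $r$ it is a constant multiple of $\Phi$, and rescaling gives the assertion. □

**Theorem 2.** *Under (1.2) the following are equivalent.*

(a) *$D$ is not contractible.*

(b) *In every padding of $(\mathcal P)$, the point $\hat z$ is persistent.*

(c) *In every padding, the distance from $\hat z$ to the Kuhn-Tucker set tends to $0$ as $(u,v)\to0$, with no parameter $w$ present.*

(d) *In every padding, the auxiliary problem at $\hat z$ has a Kuhn-Tucker point for every $(u',v')$.*

**Proof.** Theorem 1 and (3.1) show that (a) implies (b). Clearly (b) implies (c), and (c) implies (d) by Proposition 1. Suppose now that $D$ is contractible. We construct a padding for which (d) fails.

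Take $l=n+6$ and $Bx=(\lambda x,0)$, where $A+\lambda^2I$ is positive definite. Then

$$E(p)=\min_x\{k_*(x)+\tfrac12|p-Bx|^2\}$$

is the value of a strongly convex problem. Its minimizer $x(p)$ is continuous, and $E$ is $\mathcal C^1$ and positively homogeneous of degree 2, with $\nabla E(p)=p-Bx(p)$.

If $\nabla E(p)=0$, then $x(p)$ together with a multiplier is a Kuhn-Tucker point of $(\mathcal P_*(0,0))$. In that case $x(p)=0$ and $p=0$. By convexity in $x$, moving $x$ linearly to $x(p)$ deforms $\hat D$ onto a copy of $\{E<0\}$. Thus $\{E<0\}$ is contractible.

The last coordinate $\zeta$ of $p$ enters $E$ only through the summand $\frac12\zeta^2$. Proposition 2, applied to $2E$, therefore gives a compactly supported $\mathcal C^1$ function $\psi$ such that $E+\psi$ has no critical point. By homogeneity at infinity there is $c>0$ with

$$|\nabla E(p)+\nabla\psi(p)|\ge3c(1+|p|)\quad\text{for all }p.\tag{3.2}$$

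Next we imitate $\psi$ with the cancelling terms. Perturb the padded auxiliary problem by $u'=(0,u^+,u^-)$ and $v'=(0,b)$. At a Kuhn-Tucker point one has $x=x(p)$ and $y^\pm=(\pm Mp-u^\pm)_+$. The condition in $p$ then reads

$$\nabla E(p)+\Gamma(p)=0,\quad\text{where }\Gamma(p)=M^T[(Mp-u^+)_+-(Mp+u^-)_+]+M^Tu^--b.\tag{3.3}$$

A row $\mu a$ of $M$ with $\mu>0$, and corresponding entries $\mu\alpha$ in $u^+$ and $-\mu\beta$ in $u^-$, contributes to $\Gamma$ a constant plus

$$\mu^2\,[(a\cdot p-\alpha)_+-(a\cdot p-\beta)_+]\,a.$$

The numbers $\alpha$ and $\beta$ can be in either order, and $b$ absorbs all constants. Hence $\Gamma$ can be made equal to any finite sum $\sum_i\chi_i(a_i\cdot p)a_i$ in which each $\chi_i$ is continuous, piecewise linear, and constant near $+\infty$ and near $-\infty$.

Choose $T$ so large that $\psi$ has support in $(-T,T)^l$ and $\max|\nabla\psi|\le cT$. Let $\psi_T$ be the periodic extension of $\psi$ from this cube. Then $|\nabla\psi_T(p)-\nabla\psi(p)|\le c|p|$ for all $p$.

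By Fejér's theorem, some trigonometric polynomial has its gradient uniformly within $c$ of $\nabla\psi_T$. This gradient is a finite sum $\sum_i\tilde\chi_i(a_i\cdot p)a_i$ with each $\tilde\chi_i$ bounded and continuous. For any $\varepsilon>0$ we can choose $\chi_i$ of the admissible kind with $|\chi_i(s)-\tilde\chi_i(s)|\le\varepsilon(1+|s|)$. For small $\varepsilon$ we get

$$|\Gamma(p)-\nabla\psi(p)|<3c(1+|p|)\quad\text{for all }p.$$

By (3.2), equation (3.3) has no solution. Thus (d) fails. □

Theorem 2 does not assert that contractibility of $D$ always defeats persistence in the original formulation. We now exhibit a large family of problems where it does.

## 4. Quadratic programs and undecidability.

In this section $X=\mathbb R^n_+$ and $h\equiv0$, so multipliers can be ignored. Let $K$ be a nonempty finite simplicial complex with vertices among $1,\dots,d$, where $d\ge6$. Realize it as a union $|K|$ of faces of the unit simplex $\Delta\subset\mathbb R^d$. For $p\in\mathbb R^d$ and each nonempty simplex $\sigma\in K$, let

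$$r(p)=\sum_ip_i,\qquad c_\sigma(p)=\sum_{i\notin\sigma}p_i,\qquad \ell_\sigma(p)=r(p)-(d+1)c_\sigma(p).$$

The variables are $x=(p,p_0,a,a_0,(s_\sigma)_{\sigma\in K})\in\mathbb R^n_+$, with all entries except $p$ scalar. For $t\in\mathbb R$ put

$$q_t(x)=\tfrac12(r(p)+a-2t)^2+\tfrac12(p_0+a_0-2t)^2+\sum_{\sigma}\big[s_\sigma^2-2s_\sigma(\ell_\sigma(p)-t)\big].$$

Then $q_0$ is a quadratic form with integer Hessian. We consider

$$(\mathcal P_K)\qquad\text{minimize }q_0(x)\text{ over }x\in\mathbb R^n_+.$$

This problem is its own auxiliary problem at the origin.

**Theorem 3.** *The origin is the only Kuhn-Tucker point of $(\mathcal P_K)$, so (1.2) holds, and the descent cone is homotopy equivalent to $|K|$. Furthermore:*

(a) *If $|K|$ is not contractible, the origin is persistent.*

(b) *If $|K|$ is contractible, there are a polynomial $f(t,x)$ with $f(0,\cdot)=q_0$ and a neighborhood $V$ of the origin such that, for all small $t>0$, the function $f(t,\cdot)$ has no Kuhn-Tucker point relative to $\mathbb R^n_+$ in $V$.*

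(c) *If $K$ has Euler characteristic $1$, there are a polynomial mapping $G(t,x)$, not necessarily a gradient, with $G(0,\cdot)=\nabla q_0$, and a neighborhood $V$ of the origin such that $-G(t,x)\in N_{\mathbb R^n_+}(x)$ has no solution in $V$ for all small $t>0$.*

**Proof.** The plan is to spread the Kuhn-Tucker point, by a linear perturbation, into a polytope on which the objective is constant. On that polytope an arbitrarily small second perturbation decides whether any Kuhn-Tucker point remains.

The function $q_t$ is strongly convex in $(a,a_0,s)$. Minimizing over these variables leaves

$$k_t(p,p_0)=\tfrac12(r(p)-2t)_+^2+\tfrac12(p_0-2t)_+^2-\sum_\sigma(\ell_\sigma(p)-t)_+^2.$$

The Kuhn-Tucker conditions for $q_t$ reduce to those for $k_t$ on $\mathbb R^{d+1}_+$. The same is true after a perturbation involving only $(p,p_0)$.

*Step 1: for $t\ge0$ the Kuhn-Tucker set of $k_t$ is $P_t\times[0,2t]$, where*

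$$P_t=\{p\ge0\mid r(p)\le2t,\ \ell_\sigma(p)\le t\text{ for all }\sigma\}.$$

The gradient vanishes on this set, and the assertion about $p_0$ is clear. Suppose $p\notin P_t$ satisfies the Kuhn-Tucker conditions. In particular $p\cdot\nabla_pk_t=0$. Write $r=r(p)$ and $\Sigma=\{\sigma\mid\ell_\sigma(p)>t\}$. If $\Sigma$ is empty, then $r>2t$ and $p\cdot\nabla_pk_t>0$, which is impossible.

So $\Sigma\ne\emptyset$. Let $p_i$ be a largest coordinate of $p$. For $\sigma\in\Sigma$ we have $c_\sigma(p)<r/(d+1)<p_i$, so $i\in\sigma$. With $e_i$ the $i$th unit vector, the derivative of $k_t$ in the feasible direction $re_i-p$ is

$$-2(d+1)\sum_{\sigma\in\Sigma}(\ell_\sigma(p)-t)\,c_\sigma(p).$$

This must be nonnegative, so $c_\sigma(p)=0$ and $\ell_\sigma(p)=r>t$ for all $\sigma\in\Sigma$. But then

$$p\cdot\nabla_pk_t=r(r-2t)_+-2|\Sigma|\,r(r-t)<0,$$

a contradiction. The case $t=0$ gives the first assertion of the theorem.

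*Step 2: the homotopy type.* For $p\in\Delta$, let $\pi(p)\in\Delta$ be proportional to the nonzero vector with entries $(p_i-\frac1{d+1})_+$. If $\ell_\sigma(p)>0$, then $\pi(p)$ is supported in $\sigma$, so $\ell_\sigma$ does not decrease along the segment from $p$ to $\pi(p)$. The linear homotopy from the identity to $\pi$ therefore preserves $|K|$ and each of the sets

$$\Omega=\Big\{p\in\Delta\ \Big|\ \sum_\sigma\ell_\sigma(p)_+^2>\tfrac12\Big\},\qquad\Omega'=\Big\{p\in\Delta\ \Big|\ \max_\sigma\ell_\sigma(p)>\tfrac12\Big\}.$$

Both sets contain $|K|$ and are mapped into $|K|$ by $\pi$. Hence both are homotopy equivalent to $|K|$.

The descent cone is homotopy equivalent to $\Omega$. To see this, move $(a,a_0,s)$ to their minimizing values, then move $p_0$ to $0$, and normalize. Assertion (a) now follows from Theorem 1.

*Step 3: the boundary of $P=P_1$.* Fix $p^\circ\in\operatorname{int}P$ and put $y=p-p^\circ$. Write the constraints $p\ge0$ and $r(p)\le2$ as $b_i\cdot y\le1$ for $i\in I$. Write the constraints $\ell_\sigma(p)\le1$ as $b_j\cdot y\le1$ for $j\in J$.

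At each $p\in\partial P$ there is a vector $\xi$ with $b_i\cdot\xi<0$ for all active $i\in I$ and $b_j\cdot\xi>0$ for all active $j\in J$. Take $\xi=\xi_0+\varepsilon(p^\circ-p)$ with $\varepsilon>0$ small and $\xi_0$ chosen as follows.

- If no $\ell_\sigma$ is active, let $\xi_0=0$.
- If some $\ell_\sigma$ is active and $r(p)<2$, let $\xi_0=p$.
- If some $\ell_\sigma$ is active and $r(p)=2$, let $\xi_0=2e_k-p$, where $p_k$ is a largest coordinate. Every active $\sigma$ has $c_\sigma(p)=1/(d+1)<p_k$, so $k\in\sigma$ and $\ell_\sigma(\xi_0)=1$.

Let $\alpha(y)=\max_{I}b_i\cdot y$, $\beta(y)=\max_Jb_j\cdot y$ and $\gamma=\max\{\alpha,\beta\}$. Here $\alpha>0$ off the origin, because the constraints in $I$ define a simplex. Compactness and a partition of unity give $\eta\in(0,1)$ and a vector field $\xi(y)$, smooth off the origin and positively homogeneous of degree 1, such that

$$\begin{aligned}b_i\cdot\xi(y)&\le-\gamma(y)&&\text{if } i\in I\text{ and }b_i\cdot y\ge(1-\eta)\gamma(y),\\ b_j\cdot\xi(y)&\ge\gamma(y)&&\text{if } j\in J\text{ and }b_j\cdot y\ge(1-\eta)\gamma(y).\end{aligned}\tag{4.1}$$

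For a large even integer $\nu$ define

$$\varphi(y)=\sum_{i\in I}(b_i\cdot y)_+^\nu-\sum_{j\in J}(b_j\cdot y)_+^\nu.$$

By (4.1) there is a constant $c$, independent of $\nu$, such that for large $\nu$

$$\xi(y)\cdot\nabla\varphi(y)\le\nu\gamma(y)^\nu\,[-1+c(1-\eta)^{\nu-1}]<0\quad\text{for all }y\ne0.\tag{4.2}$$

In particular $\varphi$ has no critical point except $0$.

We claim that $\{\varphi<0\}$ is homotopy equivalent to $|K|$. For large $\nu$ we have $\varphi>0$ where $\beta/\alpha\le1-\eta$, and $\varphi<0$ where $\beta/\alpha\ge(1-\eta)^{-1}$. Between these bounds, (4.1) shows that $\log(\beta/\alpha)$ increases at rate at least 2 along the flow of $\xi$. In view of (4.2), this flow retracts both $\{\varphi<0\}$ and $\{\beta>\alpha\}$ onto $\{\beta/\alpha\ge(1-\eta)^{-1}\}$.

The cone $\{\beta>\alpha\}$ meets $\partial P$ in the set

$$\{p>0\mid r(p)<2,\ \max_\sigma\ell_\sigma(p)=1\}.$$

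The map $p\mapsto p/r(p)$ identifies this set with $\Omega'\cap\operatorname{ri}\Delta$. That is the interior of the manifold with boundary $\Omega'$, so it has the same homotopy type. The claim follows from Step 2.

*Step 4: a vector field on $\hat P=P\times[0,2]$.* Use the coordinates $(y,\zeta)$ with $\zeta=p_0-1$. For $z\in\hat P$, let $C(z)$ be the convex cone generated by the vectors $(-b_i,0)$ for active $i\in I$, the vectors $(b_j,0)$ for active $j\in J$, and the vector $(0,-\zeta)$ if $|\zeta|=1$. In the interior, $C(z)=\{0\}$. We seek a continuous field $\Psi$ with

$$\Psi(z)\notin C(z)\quad\text{for all }z\in\hat P.\tag{4.3}$$

Let $\Phi=\varphi(y)+\zeta^\nu$. At a boundary point $z$, the vector $(\xi(y),-\zeta)$ has nonnegative inner product with every element of $C(z)$, by (4.1). Its inner product with $\nabla\Phi(z)$ is negative, by (4.2). Thus $\nabla\Phi$ satisfies (4.3) on the boundary, and it remains to remove its one interior zero.

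In case (b), Proposition 2 does this and yields a gradient $\Psi=\nabla\psi$. In case (c), the Poincaré-Hopf formula gives the degree of $\nabla\Phi$ at its zero as $1-\chi(S^d\cap\{\Phi\le0\})=1-\chi(K)=0$, where $\chi$ is the Euler characteristic. Hopf's extension theorem then removes the zero.

The graph of $C$ is closed, so (4.3) survives uniformly small changes in $\Psi$. We may therefore take $\Psi$ to be polynomial, say of degree $N$. In case (b) we take it to be the gradient of a polynomial $\psi$.

*Step 5: the perturbation.* Return to the coordinates $z=(p,p_0)$. We claim that on any bounded set the relation

$$-\nabla k_1(z)-\delta\Psi(z)\in N_{\mathbb R^{d+1}_+}(z)\tag{4.4}$$

has no solution for small $\delta>0$. Otherwise solutions $z_\delta$ converge to some $z$ along a sequence $\delta\downarrow0$, and $z\in\hat P$ by Step 1. At $z_\delta$, relation (4.4) says that

$$\delta\Psi=\mu-(r-2)_+\nabla r-(p_0-2)_+\nabla p_0+2\sum_\sigma(\ell_\sigma-1)_+\nabla\ell_\sigma,$$

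where $\mu\ge0$ is supported on the zero coordinates of $z_\delta$. For small $\delta$, only constraints active at $z$ contribute, so the right side lies in $C(z)$. Dividing by $\delta$ and passing to the limit, we get $\Psi(z)\in C(z)$, contrary to (4.3).

Now let

$$G(t,x)=\nabla q_t(x)+t^{N+2}\,\Psi(p/t,p_0/t),$$

where the last term acts in the components $(p,p_0)$. This is a polynomial mapping with $G(0,\cdot)=\nabla q_0$. In case (b) it is the gradient in $x$ of the polynomial $f(t,x)=q_t(x)+t^{N+3}\psi(p/t,p_0/t)$.

A solution of $-G(t,x)\in N_{\mathbb R^n_+}(x)$ near the origin is a Kuhn-Tucker point of $q_0(x)-v\cdot x$ for some $v=O(t)$. By Proposition 1, $x/t$ stays in a fixed bounded set. But the $(p,p_0)$ part of $x/t$ solves (4.4) with $\delta=t^{N+1}$. This is impossible for small $t>0$, which proves (b) and (c). □

A theorem of S.P. Novikov states that no algorithm decides whether a finite simplicial complex is contractible; see [7, §10] and [8, Appendix].

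**Theorem 4.** (a) *There is no algorithm which, given a symmetric integer matrix $A$ such that $0$ is the only Kuhn-Tucker point of $\frac12x\cdot Ax$ on $\mathbb R^n_+$, decides whether that point is persistent. The same is true if only polynomial parameterizations are admitted.*

(b) *Let $N(\cdot)\ge2$ be any computable integer function. There is a problem $(\mathcal P_K)$, in some number $n$ of variables, with the following two properties. Every polynomial $f(t,x)$ of degree at most $N(n)$ with $f(0,\cdot)=q_0$ has Kuhn-Tucker points $x(t)=O(t)$ for all small $t$. Yet some polynomial of higher degree with $f(0,\cdot)=q_0$ has none near the origin for small $t>0$.*

**Proof.** The matrix of $q_0$ is computable from $K$. Thus (a) follows from Theorem 3 and Novikov's theorem.

For a given $K$, the first property in (b) is a first-order sentence about the real field, so it is decidable by Tarski's theorem. By Theorems 1 and 3, it holds whenever $|K|$ is not contractible. If it failed for every contractible $|K|$, contractibility would be decidable. Hence it holds for some contractible $|K|$, and Theorem 3(b) supplies the second property. □

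For the problem in (b), take any $\mathcal C^\infty$ perturbation $f(t,x)$ and apply the first property to its Taylor polynomial of degree $N(n)$. The Kuhn-Tucker conditions for $f(t,\cdot)$ can then be met with an error $O(t^{N(n)})$ in the gradient. Thus solvability to a computable order, for all smooth perturbations, does not guarantee exact solvability.

These results may be compared with earlier work. For local minimizers in nonlinear programming, persistence under second-order conditions goes back to Robinson [9]. Persistence together with isolated calmness, often called robust isolated calmness, was characterized at local minimizers by Dontchev and Rockafellar [10]. Ding, Sun and Zhang [11] extended that characterization to conic constraints, which are not treated here. In our setting these results correspond to the case $D=\emptyset$.

For other Kuhn-Tucker points, the usual sufficient condition is that the associated variational inequality have nonzero degree; see Ha [12] and Gowda and Pang [13]. Under (1.2), that condition implies ours. Padding leaves the degree unchanged, as one sees by scaling $B$ and $M$ to zero, so a nonzero degree gives Theorem 2(d).

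Our condition is strictly weaker. Let $K$ be the disjoint union of a point and a circle. By Theorem 3, the origin survives every smooth perturbation of the objective in $(\mathcal P_K)$, but not every polynomial perturbation of the variational inequality. The Euler characteristic is computable and equals $1$ for contractible complexes, so Theorem 4(a) holds already among the problems covered by Theorem 3(c). The undecidability therefore arises from the gradient structure of optimization, in problems whose variational inequalities are all known to be unstable.

Several of the tools are borrowed. The deformation argument in Theorem 1 is a standard method of critical point theory, and stability of homological invariants of nonsmooth critical points is studied by Corvellec and Hantoute [14]. Theorem 1 also covers descent cones that have the homology of a point but are not simply connected. Proposition 2 belongs to the circle of ideas of H.C. King [15], Dancer [16] and Reineck [17] on smooth unconstrained critical points, and no novelty is claimed for it. The idea of requiring stability in all equivalent formulations comes from game theory, where Govindan and Wilson [18] characterized a property of this kind by a nonzero index.

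Finally, Franek and Krčál [19] proved undecidability of robust solvability for underdetermined systems of equations under continuous perturbations. Theorem 4 concerns a square system with a unique, calm solution, and arbitrarily small smooth perturbations of a quadratic objective.
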